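# Empirical Coordination of Bell Correlations and Entropy Accumulation in Parallel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many qubits per round are needed for the empirical coordination of a Bell correlation when each player sees all of his questions at once and common randomness is free. For the standard spot-checking CHSH correlation, with test probability $p\le 1/2$ and error rate $\varepsilon$ below an absolute constant, the optimal rate is $\Theta(\min\{1,p/\varepsilon\})$. The same expression gives the optimal rate of device-independent key distribution from these statistics against parallel quantum devices, with all questions made public. Both rates tend to one when $\varepsilon\ll p\ll 1$, and to zero when $p\ll\varepsilon$. The sequential key rate stays bounded away from zero as $p\to0$, so parallel adversaries are stronger than sequential ones by an unbounded factor.

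The lower bounds follow from an entropy accumulation theorem for parallel devices. It applies to Bell tests with binary answers and uniform test questions, holds in every finite dimension, and has exponentially small error. It has two further consequences. If only a sample of the questions is announced, parallel CHSH key distribution has a positive rate up to the 7.1% error threshold of the basic collective-attack analysis. Noise-tolerant randomness expansion is possible in parallel, and for small $\varepsilon$ the best expansion factor obtainable from the spot-checking statistics is $\Theta(1/(\varepsilon\log(1/\varepsilon)))$.

**Index Terms.** Quantum information theory, empirical coordination, nonlocal games, device-independent cryptography, entropy accumulation.

## I. Introduction

A network often has to make distant nodes act together, rather than deliver messages. Cuff, Permuter, and Cover [2] formalized two versions of this task. Strong coordination requires the joint distribution of the actions to be nearly memoryless. Empirical coordination only requires the right average statistics.

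Natur and Pereg [1] brought empirical coordination to quantum networks. In their broadcast network, Alice sends qubits to Bob and Charlie, who hold side information $X^n$ and $Y^n$. They found the optimal rates for targets that are pure given the side information. An EPR pair, for instance, costs one qubit per round on each link, whatever the distribution of $(X,Y)$.

Their main application is to nonlocal games, where $X^n$ and $Y^n$ are the questions. The answers in a game, however, form a mixed classical state. Coordinating a pure state and then measuring it is only one way to produce them. This leaves open the cost of the Bell correlation itself.

The difficulty is that each player receives all $n$ questions together and may measure jointly. The same difficulty appears in device-independent (DI) cryptography. The closest earlier work is as follows.

1) *Entanglement certification:* Arnon-Friedman and Yuen [3] showed that beating the classical value by a constant margin in $n$ parallel games requires $\Omega(n)$ ebits. The constant is small, and there is no matching code.

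2) *Sequential protocols:* When the questions arrive one at a time, the entropy accumulation theorem [4], [5] recovers the collective-attack key rate [6]. An arbitrarily small fraction of test rounds suffices.

3) *Parallel key distribution:* Jain, Miller, and Shi [7] and Vidick [8] obtained small positive rates from the magic square game. Marwah and Dupuis [9] treated the CHSH game, with a rate that vanishes with the security parameter. All three protocols keep part of the questions secret. Arnon-Friedman [10] asked for tight parallel rates, and whether parallel adversaries are stronger than sequential ones.

4) *Randomness expansion:* Sequential devices allow exponential expansion under constant noise [21]. The parallel case is listed as open in [9].

Our results are summarized below.

For the spot-checking CHSH correlation with small error rate $\varepsilon$, we determine the coordination capacity and the parallel key capacity up to absolute constants. Both are of order $\min\{1,p/\varepsilon\}$, where $p\le1/2$ is the test probability. The code behind the upper bound reproduces the honest statistics up to an exponentially small error, so no statistical test can exclude it. This answers the question of [10]: parallel adversaries are strictly stronger.

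Our main tool is an entropy accumulation theorem for parallel devices with binary answers and uniform test questions. Its loss relative to the sequential theorem is governed by the *disagreement* between the two raw keys. When $\varepsilon\ll p\ll1$, it gives nearly one key bit per round with all questions public. It also yields the standard CHSH noise threshold when only sampled questions are announced, and parallel randomness expansion at low noise.

The proof combines two known ideas. The first is the filtered state in the Rényi chain rule of Dupuis, Fawzi, and Renner [4], with score weights as in [4], [14]. The second is the embedding of one round into a conditioned parallel strategy, due to Jain, Pereszlényi, and Yao [12] and Chailloux and Scarpa [13]. Embeddings of this kind were applied to key distribution in [9].

The new steps are to carry out the embedding in the filtered state, and to charge the revealed answers only for the part that the other player cannot predict. The second step resembles the information constraint of Gossner, Hernández, and Neyman [15]. We also add noise to the raw key, as in [16], here in order to remove a logarithmic factor. Our code reuses measurement outcomes, an idea that Coudron, Vidick, and Yuen [11] used against sequential expansion protocols.

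Sections II and III give the notation and the model. Sections IV and V state the results. Section VI constructs the codes, Section VII proves the entropy theorem, and Section VIII derives the remaining bounds. Section IX concludes.

## II. Notation

All systems have finite but arbitrary dimension. Logarithms are to base 2, and $h$ is the binary entropy function. We write $D$ for the relative entropy and $H^\zeta_{\min}$ for the smooth min-entropy. For $s\in(0,1]$ and $\beta=s/(1+s)$, the sandwiched Rényi divergence is
$$D_{1+s}(\nu\|\omega)=\tfrac1s\log\mathrm{Tr}\big[(\omega^{-\beta/2}\nu\,\omega^{-\beta/2})^{1+s}\big].$$

We use the following standard facts.

**(F1)** If $\frac12\|\rho_{AF}-\rho'_{AF}\|_1\le\kappa\le1$, then the two values of $H(A|F)$ differ by at most $2\kappa\log|A|+(1+\kappa)h(\frac{\kappa}{1+\kappa})$ [17].

**(F2)** For all states $\rho_{AF}$ and $\omega_F$, we have $H^\zeta_{\min}(A|F)_\rho\ge-D_{1+s}(\rho_{AF}\|\mathbb 1\otimes\omega_F)-\frac1s\log\frac2{\zeta^2}$ [18].

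**(F3)** Let $A$ be classical. Then $H^\zeta_{\min}(A|F)$ does not increase if $F$ is enlarged, or if $A$ is replaced by a function of $A$ and a classical part of $F$. Removing an $m$-valued classical register from $A$, or adding one to $F$, costs at most $\log m$. Two-universal hashing extracts $H^\zeta_{\min}(A|F)-2\log(1/\zeta)$ bits with error $O(\zeta)$ [18].

**(F4)** Suppose that two parties holding $B^n$ and $C^n$ use public discussion to produce a key with vanishing error, secret from a classical variable $E$. Then its length is at most $I(B^n;C^n|E)+o(n)$. This remains true if the parties also know part of $E$ [19].

## III. Model Definition

### A. Coding definitions

Let $\mathcal X,\mathcal Y$ be finite alphabets. Fix $x_0\in\mathcal X$ and a symbol $y_0$, which may or may not belong to $\mathcal Y$. The questions $Z_i=(X_i,Y_i)$ are i.i.d. according to
$$\pi=(1-p)\,\delta_{(x_0,y_0)}+p\cdot\mathrm{Unif}(\mathcal X\times\mathcal Y),\qquad 0<p\le1. \tag{1}$$
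We set $T_i=1$ if $Z_i$ is drawn from the second component, and call round $i$ a *test*. Otherwise $T_i=0$. Let $\pi_0=\pi(x_0,y_0)$. The answers $B_i,C_i$ are bits.

**Definition 1.** A code of length $n$ and rate $Q$ consists of common randomness (CR), a state on two systems $M_{1\to2}M_{1\to3}$ of dimension at most $2^{nQ}$ each, and local measurements. Bob's measurement of $M_{1\to2}$ depends on $X^n$ and the CR, and returns $B^n$. Charlie's measurement of $M_{1\to3}$ depends on $Y^n$ and the CR, and returns $C^n$.

**Definition 2.** The empirical coordination capacity $\mathcal Q(\pi,P)$ of a correlation $P(b,c|x,y)$ is the infimum of the rates of code sequences that satisfy
$$\Big\|\frac1n\sum_{i=1}^n p_{X_iY_iB_iC_i}-\pi P\Big\|_1\to0 .$$

### B. The spot-checking CHSH correlation

Let $\mathcal X=\mathcal Y=\{0,1\}$, $x_0=0$, and $y_0=*$. Denote the Pauli operators by $\Sigma_1,\Sigma_2,\Sigma_3$. Bob measures $\Sigma_3$ for $x=0$ and $\Sigma_1$ for $x=1$. Charlie measures $(\Sigma_3+(-1)^y\Sigma_1)/\sqrt2$ for $y\in\{0,1\}$ and $\Sigma_3$ for $y=*$.

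Let $P_\varepsilon$ be the resulting correlation on the state $(1-2\varepsilon)\Phi+2\varepsilon\,\mathbb 1/4$, where $\Phi$ is an EPR pair. Its CHSH value is $S=2\sqrt2(1-2\varepsilon)$, and the answers to $(0,*)$ differ with probability $\varepsilon$. We write $\mathcal Q(p,\varepsilon)=\mathcal Q(\pi,P_\varepsilon)$.

### C. Untrusted devices

*Parallel devices* consist of an arbitrary state $\Psi$ on $M_{1\to2}M_{1\to3}E$ and arbitrary measurements as in Definition 1, with no rate limit. The state is independent of the questions, and Eve holds $E$.

In a *key protocol*, the devices answer first, and the questions are then announced. Bob and Charlie use private randomness and authenticated public discussion, and either abort or output keys. There are two requirements.

- *Completeness:* if the data are i.i.d. according to $\pi P$, the abort probability tends to zero.
- *Soundness:* the acceptance probability times the trace distance from an ideal shared key tends to zero, uniformly over all parallel devices.

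**Definition 3.** The parallel key capacity $\mathcal K(p,\varepsilon)$ is the supremum of the rates of key protocols for $P_\varepsilon$ in which all questions are announced.

In an *expansion protocol*, one user holds both devices and a private uniform seed. She samples $Z^n$ from the seed, with vanishing error. She then aborts or outputs a function of the seed and the answers. Completeness and soundness are as above, with an ideal output that is uniform and independent of $E$.

**Definition 4.** The parallel expansion factor $\mathcal F(\varepsilon)$ is the supremum, over $p$ and over expansion protocols for $P_\varepsilon$, of the asymptotic ratio of output length to seed length.

## IV. Main Results: Coordination and Key Rates

**Theorem 1.** There are absolute constants $c,\varepsilon_0>0$ such that, for all $0<p\le\frac12$ and $0<\varepsilon\le\varepsilon_0$,
$$c\min\Big\{1,\frac p\varepsilon\Big\}\ \le\ \mathcal Q(p,\varepsilon),\ \mathcal K(p,\varepsilon)\ \le\ \min\Big\{1,\frac p{2\varepsilon}\Big\}.$$
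The upper bounds hold for all $0<\varepsilon\le\frac12$. Furthermore, both capacities tend to $1$ whenever $p\to0$ and $\varepsilon/p\to0$.

The code is given in Subsection VI-A, and the rest of the proof in Subsection VIII-B.

**Remark 1.** For sequential devices, the key rate of [5] tends to $f(S)-h(\varepsilon)$ as $p\to0$, where
$$f(S)=1-h\Big(\tfrac12+\tfrac12\sqrt{S^2/4-1}\Big). \tag{2}$$
By Theorem 1, the parallel capacity tends to zero in the same limit, whatever the test and the post-processing.

**Example 1.** Let $\varepsilon=1\%$ and $p=0.1\%$. The sequential key rate is about $0.77$. No parallel protocol exceeds $0.05$.

The linear dependence on $p$ is not special to CHSH.

**Theorem 2.** Let $P$ lie in the relative interior of the set of quantum correlations with questions in $\mathcal X\times(\mathcal Y\cup\{y_0\})$. Suppose that $P$ beats the classical value of a game with uniform questions on $\mathcal X\times\mathcal Y$. Then $\mathcal Q(\pi,P)=\Theta(p)$, with constants that depend on $P$.

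The achievability proof is given in Subsection VI-B, and the converse in Subsection VIII-C.

## V. Main Results: Entropy Accumulation in Parallel

### A. The entropy theorem

Consider any source of the form (1). A *tradeoff function* is a linear functional
$$g(P')=\sum_{(x,y)\in\mathcal X\times\mathcal Y}\ \sum_{b,c}g(x,y,b,c)P'(b,c|x,y)$$
such that $H(B|F,X=x_0)\ge g(P')$ for every single-round quantum strategy with correlation $P'$ and side information $F$. We set $g=0$ for questions outside $\mathcal X\times\mathcal Y$. For CHSH, every tangent to the convex function (2) is a tradeoff function [5], [6].

Fix $\gamma\in(0,1)$, $\eta\in(0,\frac14]$, $\bar\varepsilon\in[0,\frac14]$, $g_0\in[0,1]$, and $\delta\in(0,1)$. After the devices answer, we sample $\ell=\lfloor\gamma n\rfloor$ rounds. Step $j$ works as follows.

1. Choose $I_j$ uniformly among the unused rounds. Draw $D_j\sim\mathrm{Bern}(\delta)$ and $N_j\sim\mathrm{Bern}(\eta)$.
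2. Announce $V_j=(I_j,D_j,Z_{I_j},O_j)$. If $D_j=1$, the answers are *opened*: $O_j=(B_{I_j},C_{I_j})$. Otherwise $O_j$ is empty.
3. Call the step *raw* if $Z_{I_j}=(x_0,y_0)$. In a raw step, set $K_j=B_{I_j}\oplus N_j$ and $K'_j=C_{I_j}$. Otherwise set $K_j=K'_j=0$.
4. Assign the score $\sigma_j=D_j\,g(Z_{I_j},B_{I_j},C_{I_j})/(\delta\,\pi(Z_{I_j}))$, which is a function of $V_j$.

Let $r_i$ count the raw steps among the first $i$. Let $\mathcal G_j$ be the event that the following hold for every $i\le j$:

- **(G1)** the noise bits of the raw steps up to $i$ have weight at least $\eta r_i-\delta n$;
- **(G2)** the Hamming distance between $K^i$ and $K'^{\,i}$ is at most $(\eta+\bar\varepsilon)r_i+\delta n$;
- **(G3)** $D_1+\dots+D_i\le2\delta n$.

Set $\mathcal G=\mathcal G_\ell\cap\{\sum_j\sigma_j\ge\ell g_0\}$. Define
$$\lambda=h(\eta+\bar\varepsilon)-h(\eta),\qquad \Delta=\frac{\gamma\lambda}{(1-\gamma)p},\qquad \kappa=\min\{1,\,2|\mathcal X||\mathcal Y|\sqrt\Delta\},$$
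and, with $\|g\|=\sum_{x,y}\max_{b,c}|g(x,y,b,c)|$,
$$\varphi(\Delta)=2\kappa\big(\|g\|+1+\log(|\mathcal X||\mathcal Y|+1)\big)+2(1+\kappa)\,h\big(\tfrac\kappa{1+\kappa}\big).$$
The function $\varphi$ is nondecreasing and tends to zero as $\Delta\to0$.

**Theorem 3.** For every $\alpha>0$ and every sufficiently small $\delta>0$, there exists $\xi>0$ such that the following holds for all large $n$. For all parallel devices, and every event $\Omega\subseteq\mathcal G$ of the classical variables with $\Pr(\Omega)\ge2^{-\xi n}$,
$$H^{2^{-\xi n}}_{\min}(K^\ell|V^\ell E)_{\rho|\Omega}\ \ge\ \ell\,\big[\pi_0g_0-\varphi(\Delta)-\alpha\big].$$

The proof is given in Section VII.

**Remark 2.** The term $\pi_0g_0$ is the sequential rate. Since $\lambda\le\bar\varepsilon\log(1/\eta)$, the loss is small in two cases: when $\gamma$ is small, and when $\bar\varepsilon/p$ is small. In the second case, almost all rounds can be used.

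### B. Key distribution and randomness expansion

**Corollary 4.** Let $P$ satisfy $P(B\ne C|x_0,y_0)<\bar\varepsilon$ and $g(P)>g_0$. Put
$$R=\gamma\big[\pi_0\big(g_0-h(\eta+\bar\varepsilon)\big)-\varphi(\Delta)\big].$$
Every key rate below $R$ is achievable if only the sampled questions are announced. Every key rate below $R-H(\pi)$ is achievable if all questions are announced. The soundness error is exponentially small. The protocol accepts with probability tending to one whenever the joint type of the data lies in a fixed neighborhood of $\pi P$.

**Example 2.** Take $P_\varepsilon$ with independent uniform questions, that is, $p=1$ and $\mathcal Y=\{0,1,*\}$. If $f(S)>h(\varepsilon)$, we may choose $g,g_0,\bar\varepsilon,\eta$ with $g_0>h(\eta+\bar\varepsilon)$. Then $R>0$ for small $\gamma$. Thus, with only the sampled questions announced, the parallel key rate is positive up to the threshold $\varepsilon\approx7.1\%$ of [6].

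**Corollary 5.** There are absolute constants $c,\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$,
$$\frac c{h(\varepsilon)}\le\mathcal F(\varepsilon)\le1+\frac2{h(\varepsilon)}.$$

The corollaries are proved in Subsections VIII-A and VIII-D.

## VI. Achievability Analysis

### A. The code for Theorem 1

Note that $P_\varepsilon$ is obtained from $P_0$ by *erasing* Charlie's answer with probability $2\varepsilon$, that is, by replacing it with a fresh uniform bit. Hence rate $1$ is achievable.

Now let $Q>p/(2\varepsilon)$. We construct a code whose data are exponentially close to $(\pi P_\varepsilon)^n$ in total variation.

*Codebook.* Alice distributes $k=\lfloor nQ\rfloor$ EPR pairs. The CR assigns to each round $i$ an independent uniform cell $a_i\in\{1,\dots,k\}$ and an independent uniform mask bit $m_i$. Each cell has its own EPR pair.

*Measurements.* In each cell, Bob measures $\Sigma_1$ if some round of the cell has $x_i=1$, and $\Sigma_3$ otherwise. Charlie measures the observable of the first test in the cell, or $\Sigma_3$ if there is none. In round $i$, each player takes his outcome in cell $a_i$ and adds $m_i$.

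*Erasures.* Call round $i$ *spoiled* if its cell contains a test other than $i$. In an unspoiled round, both players have measured the correct observables. Charlie knows which rounds are tests, so he knows which are spoiled.

For $t\in\{0,1\}$, let $n_t$ be the number of rounds with $T_i=t$, and let $n'_t$ of them be spoiled. Charlie draws $e_t\sim\mathrm{Bin}(n_t,2\varepsilon)$. He erases all spoiled rounds. He also erases $e_t-n'_t$ uniformly chosen unspoiled rounds of kind $t$, if this number is positive. Declare a failure if $e_t<n'_t$ for some $t$.

*Error analysis.* Condition on the questions, the cells, and the erased set. The masks make $B^n$ uniform and independent of the parities $B_i\oplus C_i$. The parity is zero in an unerased round with $T_i=0$, and is a fresh bit in an erased round. Unerased tests use distinct EPR pairs. Therefore the rounds are independent, with law $P_0$ if unerased and the uniform law if erased.

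In case of failure, trim the erased set uniformly at random to the sizes $(e_0,e_1)$, for the analysis only. Given the questions, the law of the trimmed set is invariant under permutations that preserve $T^n$, and its sizes are independent binomials. It is therefore i.i.d. $\mathrm{Bern}(2\varepsilon)$. So the total variation error is at most the failure probability.

Each round is spoiled with probability at most $n_1/k$, which concentrates at $p/Q<2\varepsilon$. Given the cells of the tests, $n'_0$ is binomial. The count $n'_1$ changes by at most $2$ when one test changes its cell. By the Hoeffding and McDiarmid inequalities, the failure probability is exponentially small. ∎

### B. Achievability proof for Theorem 2

Choose quantum correlations $P_1,\dots,P_m$ whose convex hull contains a relative neighborhood of $P$. Let $d$ bound their local dimensions.

For a block of $k$ rounds, use one copy of the state for $P_a$. Each player measures according to his first question that differs from the default ($x_0$ or $y_0$), or according to the default if there is none. He gives the same answer throughout the block.

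With probability at least $1-kp$, none of the other $k-1$ rounds is a test. Hence the average correlation of the block is a quantum correlation within $O(kp)$ of $P_a$. If $kp$ is below a constant depending on $P$, the perturbed points still have $P$ in their convex hull. Mixing them with CR gives exactly $P$, at rate $(\log d)/k=O(p)$. For larger $p$, take $k=1$. ∎

## VII. Entropy Analysis

In this section and in Subsection VIII-A, $o(1)$ denotes a quantity that tends to zero as $\delta\to0$, uniformly in $n$, $j$, and the devices. By (F3), we may assume that $\Psi$ is pure. Let $\tau=\Psi_E$, and restrict $E$ to its support.

A *record* of length $j$ is a value $w$ of $(K^j,V^j)$ that satisfies (G3). Let $\rho_w$ be the subnormalized state of $E$ on the event $\{(K^j,V^j)=w\}\cap\mathcal G_j$.

### A. Two elementary lemmas

**Lemma 6.** Let $\nu_{A^mG}$ be a state with $A^m$ classical. Suppose that its block at $a^m$ is at most $q_1(a_1)\cdots q_m(a_m)\,\chi_G$. Here the PMFs $q_i$ may depend on a part of $G$ that is classical in both $\nu$ and $\chi$. Then
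$$\sum_iD(\nu_{A_iG}\|q_i\nu_G)\le\log\mathrm{Tr}\,\chi .$$

*Proof.* Let $q=\prod_iq_i$. By strong subadditivity, the sum is at most $D(\nu\|q\,\nu_G)$. Replacing $\nu_G$ by $\chi/\mathrm{Tr}\chi$ adds the nonnegative term $D(\nu_G\|\chi/\mathrm{Tr}\chi)$. The result is at most $\log\mathrm{Tr}\chi$, since the logarithm is operator monotone. ∎

The next lemma is a standard continuity estimate (cf. [4]).

**Lemma 7.** If $\nu$ is a state, $\nu\le M\omega$, $\mathrm{Tr}\,\omega\le M$, and $s\le\frac12$, then
$$D_{1+s}(\nu\|\omega)\le\min\{\log M,\ D(\nu\|\omega)+4sM\}.$$

*Proof.* The first bound is $D_{1+s}\le D_{\max}$. For the second, draw eigenvectors $a$ of $\nu$ and $b$ of $\omega$ with probability $\nu_a|\langle a|b\rangle|^2$, and let $L=\ln(\nu_a/\omega_b)$. Then $\mathbb EL=D(\nu\|\omega)\ln2$ and $\mathbb Ee^{\pm L}\le M$.

The sandwiched divergence is at most the Petz divergence $\frac1s\log\mathbb Ee^{sL}$. Now use $e^{sL}\le1+sL+1.1\,s^2e^{|L|}$. ∎

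### B. Embedding one round in a filtered state

Fix $j\le\ell$, and let $W=(K^{j-1},V^{j-1})$. Suppose that each record $w$ of length $j-1$ is assigned an operator $\Gamma_w$ on $E$, with $\sum_w\mathrm{Tr}[\Gamma_w\rho_w\Gamma_w^\dagger]=1$.

The *filtered state* $\nu$ is obtained by restricting to $\mathcal G_{j-1}$, conjugating $E$ by $\Gamma_W$, and then performing step $j$. Write $I=I_j$, and let $T$, $Z=(X,Y)$, $B$, $C$ be the variables of round $I$. Let $F=(W,I,E)$, and let $\nu^z_{BCF}$ be the state conditioned on $Z=z$.

**Lemma 8.** Suppose that $\|\Gamma_w\|^2\le2^{\delta n}$ for all $w$. Then $\|\nu_Z-\pi\|_1=o(1)$. Furthermore, there is a single-round quantum strategy whose output states $\theta^{x,y}_{BCF}$ satisfy
$$\tfrac12\|\nu^{x,y}_{BCF}-\theta^{x,y}_{BCF}\|_1\le\kappa+o(1)\quad\text{for all }(x,y)\in\mathcal X\times\mathcal Y, \tag{3}$$
$$\tfrac12\|\nu^{x_0,y_0}_{BF}-\theta^{x_0}_{BF}\|_1\le\kappa+o(1). \tag{4}$$

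*Proof.* Given $T^n=t$, the sequences $X^n$ and $Y^n$ are independent. Let $\{F^{x^n}_{b^n}\}$ and $\{G^{y^n}_{c^n}\}$ be the POVMs of the devices. Define
$$|\Theta_t\rangle=\sum\sqrt{\pi(x^n|t)\,\pi(y^n|t)\Pr(N^{j-1})}\ |x^n,b^n,N^{j-1}\rangle|y^n,c^n\rangle\otimes\Big(\sqrt{F^{x^n}_{b^n}}\otimes\sqrt{G^{y^n}_{c^n}}\Big)|\Psi\rangle,$$
where the sum is over all basis labels. Bob's side is $\mathsf B=X^nB^nN^{j-1}M_{1\to2}$, and Charlie's side is $\mathsf C=Y^nC^nM_{1\to3}$.

Let $m(w)$ be the probability of the indices and coins $(I^{j-1},D^{j-1})$ in $w$. Given these, the event $\{W=w\}\cap\mathcal G_{j-1}$ is described by a product $L_wR_w$ of diagonal projectors:

- $L_w$ acts on $\mathsf B$. It checks Bob's sampled questions, his opened answers, the string $K^{j-1}$, and (G1).
- $R_w$ acts on $\mathsf C$. It checks Charlie's sampled questions and his opened answers. It also checks (G2), using the string $K^{j-1}$ recorded in $w$.

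Thus $\nu$ is obtained by measuring the classical registers in the ensemble of vectors
$$|\psi_{t,w}\rangle=\sqrt{\Pr(t)\,m(w)}\ \Gamma_wL_wR_w|\Theta_t\rangle .$$
Let $\mathcal U$ be the set of unused rounds. Then $|\mathcal U|\ge(1-\gamma)n$, and $I$ is uniform on $\mathcal U$. Write $x_w,y_w$ for the questions recorded in $w$.

*Step 1: the questions keep their law.* Under $\nu$, the joint law of the indices, the coins, $T^n$, and $Z^n$ is at most $2^{\delta n}$ times the original law. Lemma 6 and convexity give $D(\nu_{TZ}\|\pi_{TZ})\le\delta/(1-\gamma)$. This proves the first claim, and shows that $\nu(T=1)=p+o(1)$.

*Step 2: leakage of Bob's questions.* Let $\vartheta_t=\mathrm{Tr}_{\mathsf B}\Theta_t$, and let $r$ be the number of raw steps in $w$. Given $b^n$, the record determines the noise bits of the raw steps. By (G1), their probability is at most
$$a_w=2^{-rh(\eta)}\eta^{-\delta n}.$$
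For every $x^n$, the states of $\mathsf CE$ that accompany the outcomes $b^n$ sum to $\vartheta_t$. Hence the block $(t,w,x_{\mathcal U})$ of the ensemble, reduced to $\mathsf CE$, is at most $\pi(x_{\mathcal U}|t)\,\chi_{t,w}$, where
$$\chi_{t,w}=\Pr(t)\,m(w)\,\pi(x_w|t)\,a_w\ \Gamma_wR_w\vartheta_tR_w\Gamma_w^\dagger .$$

We bound the total trace. Note that $\mathrm{Tr}[R_w\vartheta_t]$ is the probability, given $t$, that $(Y^n,C^n)$ passes $R_w$. Fix $t$, the indices, the coins, $x_w$, and $(y^n,c^n)$. This fixes $r$, and only two parts of $w$ remain free.

- Bob's opened answers take at most $2^{2\delta n}$ values.
- By (G2), the raw part of $K^{j-1}$ lies in a Hamming ball with at most $2^{rh(\eta+\bar\varepsilon)}\eta^{-\delta n}$ elements.

Since $r\le\gamma n$, we obtain
$$\sum_{t,w}\mathrm{Tr}\,\chi_{t,w}\le2^{3\delta n}\,\eta^{-2\delta n}\,2^{\gamma\lambda n}. \tag{5}$$

For a triple $(t,w,i)$, let $\psi$ be the normalized version of $\psi_{t,w}$, and put
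$$d_1=D\big(\psi_{X_i\mathsf CE}\,\big\|\,\pi_X(\cdot|t_i)\otimes\psi_{\mathsf CE}\big),$$
where $X_i$ has been measured. By (5) and Lemma 6, $\mathbb E\,d_1\le\gamma\lambda/(1-\gamma)+o(1)$. Together with Step 1, this gives
$$\mathbb E[d_1|T=1]\le\Delta+o(1).$$

*Step 3: leakage of Charlie's questions.* Let $\vartheta'_t=\mathrm{Tr}_{\mathsf C}\Theta_t$. Drop all checks in $R_w$ except that on $y_w$. Then the block $(t,w,y_{\mathcal U})$, reduced to $\mathsf BE$, is at most
$$\pi(y_{\mathcal U}|t)\cdot\Pr(t)\,m(w)\,\pi(y_w|t)\ \Gamma_wL_w\vartheta'_tL_w\Gamma_w^\dagger. \tag{6}$$
Given the indices, the coins, $y_w$, and Bob's classical registers, only Charlie's opened answers remain free in $w$. So the total trace in (6) is at most $2^{3\delta n}$. Define $d_2$ like $d_1$, with the players exchanged. Then $\mathbb E[d_2|T=1]=o(1)$.

Next, measure $X^nB^n$ in (6), discard the rest of $\mathsf B$, and sum over $t$. The dependence on $y_{\mathcal U}$ becomes the factor $\prod_{i\in\mathcal U}\pi(y_i|x_i)$, and the total trace is unchanged. Lemma 6 and data processing give
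$$D(\nu_{YXBF}\,\|\,\pi_{Y|X}\,\nu_{XBF})\le3\delta/(1-\gamma).$$
By Pinsker's inequality and Step 1,
$$\|\nu^{x_0,y_0}_{BF}-\nu^{x_0,y}_{BF}\|_1=o(1)\quad\text{for all }y\in\mathcal Y. \tag{7}$$

*Step 4: local unitaries.* This step follows [12]. Fix $(t,w,i)$ with $t_i=1$. Let $\Pi_x$ and $\Pi'_y$ project onto $X_i=x$ and $Y_i=y$, respectively.

The root fidelity $\mathsf f$ between the two arguments of $d_1$ satisfies $2-2\mathsf f\le-2\ln\mathsf f\le d_1$. By Uhlmann's theorem, there are unitaries $U_x$ on $\mathsf B$, and similarly $U'_y$ on $\mathsf C$, such that
$$\sum_x\big\|(|\mathcal X|^{-1/2}U_x-\Pi_x)\psi\big\|^2\le d_1,\qquad\sum_y\big\|(|\mathcal Y|^{-1/2}U'_y-\Pi'_y)\psi\big\|^2\le d_2 .$$
Operators on different sides commute, so
$$\frac{U_xU'_y}{\sqrt{|\mathcal X||\mathcal Y|}}-\Pi_x\Pi'_y=\frac{U_x}{\sqrt{|\mathcal X|}}\Big(\frac{U'_y}{\sqrt{|\mathcal Y|}}-\Pi'_y\Big)+\Pi'_y\Big(\frac{U_x}{\sqrt{|\mathcal X|}}-\Pi_x\Big).$$
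Hence the unit vectors $\bigoplus_{x,y}U_xU'_y\psi/\sqrt{|\mathcal X||\mathcal Y|}$ and $\bigoplus_{x,y}\Pi_x\Pi'_y\psi$ are within distance $\sqrt{d_1}+\sqrt{d_2}$.

The single-round strategy is as follows. The players share $(t,w,i)$, drawn from $\nu$ conditioned on $T=1$, and the corresponding state $\psi$. The side information is $F=(w,i,E)$. On questions $(x,y)$, they apply $U_x$ and $U'_y$ and read the registers $B_i$ and $C_i$.

With uniform questions, the resulting state of $ZBCF$ is within trace distance $\sqrt\Delta+o(1)$ of $\nu$ conditioned on $T=1$. Conditioning on one question pair multiplies this bound by at most $2|\mathcal X||\mathcal Y|$.

Finally, $T$ is independent of $BCF$ given $Z$ under $\nu$, because the flags act only through the questions. This proves (3). Together with (7), it proves (4). ∎

### C. Proof of Theorem 3

We use the order $1+s$ with $s=\delta/(4M)$. The constant $M\ge1$ is chosen below and depends only on $\delta$, $\pi$, and $g$.

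*The potential.* For a record $w$, let $\mu(w)$ be the probability of its indices, coins, and questions. Let $\sigma(w)$ be its total score. Define
$$A_w=\frac{\tau^{-\beta/2}\rho_w\tau^{-\beta/2}}{\mu(w)},\qquad\Lambda_j=\sum_{w\text{ of length }j}\mu(w)\,2^{s\pi_0\sigma(w)}\,\mathrm{Tr}\,A_w^{1+s}.$$
Then $\Lambda_0=1$. The indices, coins, and questions are independent of $E$, so $\rho_w\le\mu(w)\tau$. Thus $A_w\le\tau^{1-\beta}$, and operator monotonicity gives
$$A_w^s\le\tau^\beta. \tag{8}$$

*One step.* If $\Lambda_{j-1}=0$, then $\Lambda_j=0$. Otherwise, choose the filters
$$\Gamma_w=\big(2^{s\pi_0\sigma(w)}/\Lambda_{j-1}\big)^{1/2}A_w^{s/2}\tau^{-\beta/2}.$$
Then $\Gamma_w\rho_w\Gamma_w^\dagger=c_wA_w^{1+s}$, where $c_w=\mu(w)2^{s\pi_0\sigma(w)}/\Lambda_{j-1}$. These operators have total trace one. Let $\nu$ be the filtered state, reduced to $K^jV^jE$.

Write an extension of $w$ as $w'=(w,u,z,o)$, where $u=(I_j,D_j)$ and $o=(K_j,O_j)$. Define $A'_{w'}$ like $A_{w'}$, with $\mathcal G_{j-1}$ in place of $\mathcal G_j$. Then $A'_{w'}\ge A_{w'}$, and the support of $A'_{w'}$ lies in that of $A_w$. The blocks of $\nu$ are
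$$\nu_{w'}=c_w\Pr(u|w)\,\pi(z)\ A_w^{s/2}A'_{w'}A_w^{s/2}.$$
Define a comparison operator $\omega$ with blocks
$$\omega_{w'}=c_w\Pr(u|w)\,\pi(z)\,2^{-\pi_0\sigma_j}A_w^{1+s}.$$
Since $(1+s)\beta=s$, direct substitution gives
$$2^{sD_{1+s}(\nu\|\omega)}=\sum_{w'}c_w\Pr(u|w)\,\pi(z)\,2^{s\pi_0\sigma_j}\,\mathrm{Tr}\,(A'_{w'})^{1+s}\ \ge\ \frac{\Lambda_j}{\Lambda_{j-1}}. \tag{9}$$

The block $\omega_{w'}$ equals $\pi(z)2^{-\pi_0\sigma_j}$ times the marginal block $\nu_{w,u}$, and $o$ takes at most eight values. We can therefore choose $M$, depending only on $\delta$, $\pi$, and $g$, so that
$$|\sigma_j|\le M,\qquad\nu\le M\omega,\qquad\mathrm{Tr}\,\omega\le M.$$
By (9) and Lemma 7, we always have $\Lambda_j\le M^s\Lambda_{j-1}\le2\Lambda_{j-1}$.

*The main estimate.* Suppose that $\Lambda_{j-1}\ge\frac12$. By (8), $\|\Gamma_w\|^2\le2\cdot2^{sMn}\le2^{\delta n}$ for $n\ge2/\delta$. So Lemma 8 applies.

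The bits $D_j$ and $N_j$ are fresh, and $H(B\oplus N_j|F)\ge H(B|F)$. Hence
$$\begin{aligned}D(\nu\|\omega)&=-H(ZK_jO_j|FD_j)_\nu-\mathbb E_\nu\log\pi(Z)+\pi_0\,\mathbb E_\nu\sigma_j\\&\le\big[H(\pi)-H(Z|F)_\nu\big]+\pi_0\big[\mathbb E_\nu\sigma_j-H(B|F)_{\nu^{x_0,y_0}}\big]+o(1).\end{aligned}$$

Let $P'$ be the correlation of the strategy $\theta$ from Lemma 8. We bound the terms in turn.

- By (3) and (4), $\nu_{ZF}$ is within $\kappa+o(1)$ of $\pi\otimes\theta_F$. So (F1) bounds the first bracket by $2\kappa\log(|\mathcal X||\mathcal Y|+1)+(1+\kappa)h(\frac\kappa{1+\kappa})+o(1)$.
- By (3), $\mathbb E_\nu\sigma_j\le g(P')+2\kappa\|g\|+o(1)$.
- By (4), (F1), and the tradeoff property, $H(B|F)_{\nu^{x_0,y_0}}\ge g(P')-2\kappa-(1+\kappa)h(\frac\kappa{1+\kappa})-o(1)$.

The terms $g(P')$ cancel, and $D(\nu\|\omega)\le\varphi(\Delta)+o(1)$. Since $4sM=\delta$, Lemma 7 and (9) give $\Lambda_j\le2^{se}\Lambda_{j-1}$, for a nonnegative $e=\varphi(\Delta)+o(1)$ that does not depend on $j$.

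If instead $\Lambda_{j-1}<\frac12$, then $\Lambda_j\le1$. By induction,
$$\Lambda_\ell\le2^{s\ell e}. \tag{10}$$

*Conclusion.* Let $\hat\mu=4^{-\sum_jD_j}\mu$, which is a PMF on the announcements $V^\ell$. The subnormalized state on $\Omega$ has blocks at most $\rho_w$. These blocks vanish unless $\sigma(w)\ge\ell g_0$. By (G3) and (10),
$$D_{1+s}\big(\rho_{K^\ell V^\ell E|\Omega}\,\big\|\,\mathbb 1\otimes\hat\mu\otimes\tau\big)\le-\ell(\pi_0g_0-e)+4\delta n+\frac{1+s}s\log\frac1{\Pr(\Omega)}.$$
Take $\xi=s\delta$ and apply (F2). The smooth min-entropy is then at least $\ell(\pi_0g_0-e)-8\delta n-1/s$. The theorem follows for small $\delta$ and large $n$. ∎

## VIII. Converse and Security Analysis

### A. Proof of Corollary 4

*Protocol.* The parties perform the sampling of Section V. Bob checks (G1). They publicly check (G3), the score condition, and that $r_\ell\le\pi_0\ell+\delta n$.

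At most $2^{\pi_0\ell h(\eta+\bar\varepsilon)+o(1)n}$ candidates for $K^\ell$ satisfy (G2) relative to Charlie's string. Bob sends a two-universal hash of $K^\ell$ whose length exceeds the logarithm of this number by $\delta n$. Charlie aborts unless exactly one candidate $\hat K$ matches.

They compare an independent hash of $\delta n$ bits and abort if it differs. Finally, they apply privacy amplification. If all questions are announced, they also abort unless $Z^n$ belongs to a typical set of size at most $2^{n(H(\pi)+\delta)}$.

*Soundness.* The probability of accepting with $\hat K\ne K^\ell$ is at most $2^{-\delta n}$. Fix the seeds of the first two hashes, and let $\Omega$ be the event of accepting with $\hat K=K^\ell$. Then $\Omega\subseteq\mathcal G$.

If $\Pr(\Omega)<2^{-\xi n}$, its contribution to the error is exponentially small. Otherwise, Theorem 3 applies. By (F3), we subtract the two hash lengths, and also $n(H(\pi)+\delta)$ if all questions are announced. Privacy amplification then gives the stated rates with exponentially small error.

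*Completeness.* Fix data whose type is sufficiently close to $\pi P$. The distance in (G2) is at most the number of disagreements plus the noise weight, both counted over the raw steps. Hoeffding's inequality holds for sampling with or without replacement. Together with a union bound over prefixes, it shows that all checks pass except with exponentially small probability. A wrong candidate matches the first hash with probability at most $2^{-\delta n}$. ∎

### B. Proof of Theorem 1

*A constant key rate.* Fix a tangent $g$ to (2) with $g(P_0)>0.9$. Take
$$g_0=0.9,\qquad\gamma=\tfrac12,\qquad\eta=0.01,\qquad\bar\varepsilon=2\varepsilon,$$
and test probability $q=C_1\varepsilon$. Then $\Delta\le14/C_1$. Fix $C_1\ge2$ so that $\varphi(14/C_1)\le0.1$.

Choose $\varepsilon_0$ so that, for all $\varepsilon\le\varepsilon_0$,
$$g(P_\varepsilon)>0.9,\qquad h(\eta+2\varepsilon)\le0.1,\qquad H(\pi)=h(q)+2q\le0.05.$$
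Since $\frac12(0.9\cdot0.8-0.1)-0.05>\frac14$, Corollary 4 gives key rate $\frac14$ with all questions public.

*General $p$.* Let $a=\min\{p/q,\frac12\}$. After the questions are announced, the parties publicly mark rounds as active, independently at random. A test is marked with probability $aq/p$, and any other round with probability $a(1-q)/(1-p)$.

Each round is then active with probability $a$, and an active round is a test with probability $q$. Condition on the active set and on the inactive questions. The devices are then parallel devices for the active rounds, with test probability $q$.

Running the previous protocol on the active rounds achieves every key rate below
$$\frac a4\ge\frac1{4C_1}\min\Big\{1,\frac p\varepsilon\Big\}.$$
This protocol still accepts whenever the type of the full data is close to $\pi P_\varepsilon$.

*The limit.* Fix $g_0<1$ and a tangent $g$ with $g(P_0)>g_0$. Fix $\gamma$ and $\eta$, and let $\bar\varepsilon=2\varepsilon$. If $p\to0$ and $\varepsilon/p\to0$, then $\Delta\to0$, $H(\pi)\to0$, and $\pi_0\to1$. The rate in Corollary 4 tends to $\gamma(g_0-h(\eta))$, which can be made arbitrarily close to $1$.

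*From key rates to qubit rates.* Use a code of rate $Q$ as the devices, and give its CR to Eve. By the Holevo bound,
$$I(B^n;C^n|Z^n,\mathrm{CR})\le nQ.$$
By (F4), a sound protocol that accepts these devices with probability tending to one has rate at most $Q$. We apply this observation twice.

First, take an empirical coordination code with sufficiently small error, and repeat it independently. By the law of large numbers, the type of its data is close to $\pi P_\varepsilon$, so the protocols above accept. Hence their rates are also lower bounds on $\mathcal Q(p,\varepsilon)$.

Second, the codes of Subsection VI-A reproduce $(\pi P_\varepsilon)^n$ with vanishing error, so *every* complete protocol accepts them. Hence their rates are upper bounds on both $\mathcal Q(p,\varepsilon)$ and $\mathcal K(p,\varepsilon)$. ∎

### C. Converse proof for Theorem 2

Fix a threshold strictly between the classical value of the game and the winning probability of $P$. By [3, Th. 1], there is $c'>0$ with the following property. For large $m$, winning that fraction of $m$ parallel games with probability at least $\frac12$ requires entanglement of formation at least $c'm$.

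Repeat a good code of rate $Q$ independently, to a total length $n$. With probability tending to one, there are at least $pn/2$ tests, and the fraction of them won exceeds the threshold. Fix a value of $T^n$ for which this holds with probability at least $\frac12$.

The code is then a strategy for the parallel game on the tests. Its entanglement of formation is at most $nQ$. Thus $Q\ge c'p/2$. ∎

### D. Proof of Corollary 5

*Lower bound.* Use the parameters from the start of Subsection VIII-B, with $p=q$. Sampling the questions takes $n(H(\pi)+\delta)$ seed bits. The user accepts if the type of the data is sufficiently close to $\pi P_\varepsilon$.

The sampling of Section V is performed only in the analysis, so it consumes no seed. Let $\Omega$ be the event that the user accepts, $\mathcal G$ holds, and $N^\ell$ has weight at most $\eta\ell+\delta n$. For any accepted data, $\Omega$ fails with exponentially small probability. So conditioning on acceptance and conditioning on $\Omega$ give exponentially close states.

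Either acceptance is exponentially unlikely, or Theorem 3 bounds the smooth min-entropy of $K^\ell$ from below by $\ell(0.71-\alpha)$. The string $K^\ell$ is a function of $(B^n,N^\ell,V^\ell)$. On $\Omega$, the noise takes at most $2^{\ell h(\eta)}\eta^{-\delta n}$ values, and $h(\eta)<0.09$. By (F3), the smooth min-entropy of $B^n$ given $E$ is at least $0.3n$ for small $\alpha$ and $\delta$.

Trevisan's extractor [20] produces $n/4$ bits from such a source, with vanishing error against quantum side information and a polylogarithmic seed. Since $H(\pi)\le3C_1h(\varepsilon)$, we obtain $\mathcal F(\varepsilon)\ge1/(12C_1h(\varepsilon))$.

*Upper bound.* Use the codes of Subsection VI-A as the devices, and give all their classical randomness to Eve. Every complete protocol accepts. Given Eve's information, the output is a function of the seed and of two outcome bits per EPR pair. The seed has at least $nH(\pi)-o(n)$ bits. Hence the expansion factor is at most
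$$1+\frac{\min\{2,\,p/\varepsilon\}}{h(p)+2p}.$$
If $p\le\varepsilon$, then $p/h(p)\le\varepsilon/h(\varepsilon)$. If $p>\varepsilon$, then $h(p)+2p\ge h(\varepsilon)$. In both cases, the factor is at most $1+2/h(\varepsilon)$. ∎

## IX. Summary and Discussion

### A. Summary

Coordinating the answers of a noisy Bell experiment can be much cheaper than coordinating the state behind it. For the spot-checking CHSH correlation at low noise, the cost is $\Theta(\min\{1,p/\varepsilon\})$ qubits per round. The parallel key capacity has the same order, since a coordination code is also an attack and a security proof is also a converse.

### B. Sequential vs. parallel devices

A sequential device must be ready for a test in every round. A parallel device sees its own questions in advance. It can reuse one EPR pair for about $\varepsilon/p$ rounds and hide the resulting errors in the tolerated noise. Theorem 3 shows that no other strategy improves on this by more than a constant factor.

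### C. Future directions

We have not determined the exact constant in Theorem 1, nor the exact capacities for uniform questions at constant noise. Our bound on expansion concerns the memoryless source (1), and questions that are correlated across rounds may allow more. The exponent $\xi$ in Theorem 3 has not been optimized for finite block lengths.
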